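# On the Optimal Number Sequences of Statistical Search

Claude

*Autonomous unpublished manuscript*

*Abstract*—Statistical (random) search minimizes a noisy functional $Q(w)$ by comparing a basepoint with a trial point, using sample sizes and nonnegative thresholds that are fixed in advance. This paper asks how fast the search can be when these number sequences are tailored to the functional. For purely random trial points and unit Gaussian noise, a lower bound is proved that holds for every functional and all number sequences. It is governed by the convex goal function that Devroye introduced to prove convergence. If in addition $0\le Q\le1$, one explicit choice of sequences achieves with $O(m\log^5m)$ measurements whatever any other choice achieves with $m$, up to an arbitrarily small fixed loss of probability. For the value distributions $q^\beta$ and the mean square error, the price of not knowing $\beta$ is a factor $\log^2m$ in the number of measurements. This factor suffices for all $\beta$ at once, and no factor of smaller order suffices on a set of $\beta$ of positive measure. The lower bound fails if negative thresholds are admitted.

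## Introduction

Devroye [1], extending a scheme of Gurin [2], proved that random search with averaged measurements finds the essential minimum of an essentially arbitrary functional. His theorems count iterations and put no upper limit on the sample sizes, so they do not say how many measurements are needed. In point 3 of his conclusion he asks for optimal number sequences. He expects them to depend strongly on the distribution $P$ of the value of $Q$ at a random point.

Further convergence results can be found in [3]–[5]. Rates are known for particular schemes when $P$ grows like $q^\beta$ above the minimum. Chia and Glynn [6] give every point the same number of measurements and optimize that number for a smooth functional. Their error after $m$ measurements has order $m^{-1/(\beta+2)}$, where $\beta$ is half the dimension. Zhou and Spall [7] use linearly growing samples and pool the measurements at the basepoint. In terms of $m$, their error has order $m^{-1/(2\beta)}$ for $\beta>2$ and is $O(m^{-1/4}\sqrt{\log m})$ for $\beta\le2$. Bandit methods, which store many points and choose sample sizes from the data, attain the minimax order $m^{-1/\max(\beta,2)}$ up to logarithms [8]. None of these results determines what the scheme of [1] can do with arbitrary number sequences and an arbitrary $P$.

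That question is answered here, up to logarithmic factors, for purely random trial points in Gaussian noise. The main result is a lower bound that needs no regularity of $P$ or of the sequences. The difficulty is that wrong decisions can be useful. A sequence tailored to $P$ can expel a mediocre basepoint, keep a slightly better one, and thereby separate values that its comparisons are too coarse to separate directly. With nonnegative thresholds this effect is shown to be worth at most three logarithms.

The bound is nearly attained, for all functionals with values in $[0,1]$, by sequences that interleave comparisons of all precisions. The interleaving is borrowed from the universal restart strategy of Luby, Sinclair, and Zuckerman [9]; see also [10]. Knowledge of $P$ is thus worth only a power of a logarithm. For the power laws, the resulting exponent improves on that of [7] whenever $\beta\ne2$, and the power of the logarithm is determined exactly in mean square. Devroye's expectation is nevertheless correct for nondecreasing sample sizes, which can have the optimal exponent for only one $\beta$.

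## Problem Formulation

Let $Q$ be a measurable real function on a set $W$ with a given sampling distribution $g_B$. A measurement at $w$ is a random variable $\zeta$ with mean $Q(w)$. The procedure of [1], without auxiliary measurements, is as follows.

1) The first basepoint $w_0$ is drawn from $g_B$.

2) At iteration $j\ge1$, a trial point $w_j^*$ is drawn afresh from $g_B$ with probability $\alpha_j$. Otherwise it is produced by an arbitrary rule.

3) New independent measurements are made, $\lambda_{Bj}\ge1$ at $w_{j-1}$ and $\lambda_{Tj}\ge1$ at $w_j^*$. Their averages are $\zeta_j$ and $\zeta_j^*$.

4) If $\zeta_j^*<\zeta_j-\varepsilon_j$, then $w_j=w_j^*$. Otherwise $w_j=w_{j-1}$.

By *number sequences* we mean deterministic sequences $\lambda_{Bj}$, $\lambda_{Tj}$, and $\varepsilon_j\ge0$. They may depend on $Q$, on $g_B$, and on the available budget. Two conditions will be used:

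$$\alpha_j=1\text{ for all }j,\text{ and the errors }\zeta-Q(w)\text{ are standard Gaussian};\tag{C1}$$

$$0\le Q(w)\le1\quad\text{for all }w\in W.\tag{C2}$$

*Remark 1:* The arbitrary rule in step 2 may itself sample from $g_B$. A lower bound under (C1) therefore limits every quantitative version of the theorems of [1] for general random environments.

## Notations and Definitions

Put $q_j=Q(w_j)$, $\lambda_j=\lambda_{Bj}+\lambda_{Tj}$, and $M_n=\lambda_1+\dots+\lambda_n$. Thus $M_n$ is the number of measurements made in $n$ iterations.

Let $U=Q(w)$ with $w$ drawn from $g_B$, and let $P$ be the distribution function of $U$ (written $P_B$ in [1]). The minimum is $q_{\min}=\inf\{q:P(q)>0\}$. The *goal function* of [1] is

$$I(y)=\int_{-\infty}^y\int_{-\infty}^xP(u)\,du\,dx=\tfrac12E(y-U)_+^2.\tag{1}$$

Assume (C1) for the rest of this section. Let $\sigma_j^2=1/\lambda_{Bj}+1/\lambda_{Tj}$, so that $\sigma_j^{-2}\le\lambda_{Tj}\le\lambda_j$. A trial point that is better than the basepoint by $d$ is accepted with probability

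$$a_j(d)=\Phi\big((d-\varepsilon_j)/\sigma_j\big),$$

where $\Phi$ is the standard Gaussian distribution function. The probabilities that a basepoint of value $u$ is replaced, and that a trial point of value $u$ is accepted, are respectively

$$r_j(u)=\int a_j(u-v)\,dP(v),\qquad f_j(u)=E\,a_j(q_{j-1}-u).$$

Hence $q_j$ has a density $h_j$ with respect to $dP$, defined for all real $u$ by

$$h_0=1,\qquad h_j(u)=(1-r_j(u))h_{j-1}(u)+f_j(u).\tag{2}$$

By induction, $h_j$ is nonincreasing. Consequently, for $x\le y$ and $P(y)>0$,

$$h_j(y)\le\frac1{P(y)},\qquad \text{Prob}\{q_j\le x\}\ge\frac{P(x)}{P(y)}\,\text{Prob}\{q_j\le y\}.\tag{3}$$

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

## A Lower Bound for All Number Sequences

A search that reaches the level $y$ but cannot distinguish among the values below it ends at or below $x$ with probability $P(x)/P(y)$. The first theorem says that doing appreciably better takes about $1/I(y)$ measurements. All theorems are proved in the Appendix.

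*Theorem 1:* Let (C1) hold and let $0<\delta\le1$. There is a constant $C_\delta$, depending only on $\delta$, such that for every $P$, all number sequences, every $n\ge1$, and all $x\le y$ with $P(y)>0$,

$$\text{Prob}\{q_n\le x\}\le(1+\delta)\frac{P(x)}{P(y)}+C_\delta\,M_n\,I(y)\log^3\frac e{P(y)}.\tag{4}$$

In the two examples below, $P$ has masses $p$, $3p$, and $1-4p$ at $0$, $\Delta$, and $1$. Take $x=0$, $y=\Delta$, and $\delta=1$. The first term of (4) is then $1/2$, and $I(y)=p\Delta^2/2$.

*Remark 1.1: The exponent 3 cannot be replaced by a number less than 1.* Use the constant sequences $\varepsilon_j=1/2$ and $\lambda_{Bj}=\lambda_{Tj}=\lambda$. Put $\Delta=4\sigma^2$ and $p=10a(-1)$, and let $\lambda\to\infty$. Then

$$a(\Delta-1)/a(-1)\to e^6,\qquad a(1-\Delta)\to1,\qquad a(\Delta)\to0.$$

With $1/p$ iterations as the unit of time, $q_j$ tends to a continuous-time chain. Its rates from $1$ to $0$ and $\Delta$ are $1$ and $3$, and its rates back are $1/10$ and $e^6/10$. Its stationary mass at $0$ exceeds $0.9$. Hence $\text{Prob}\{q_n=0\}>3/4$ for some $n=O(1/p)$. Yet $M_nI(y)=O(1/\lambda)$, while $\log(e/P(y))$ has order $\lambda$. This gain from discarding and retrying resembles Hopfield's kinetic proofreading [11].

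*Remark 1.2: The condition $\varepsilon_j\ge0$ is essential.* Put $\Delta=\sqrt p$ and let $p\to0$. Let a round consist of two parts:

- $\lceil1/p\rceil$ iterations with threshold $1/2$ and sample sizes $\lceil100\log(1/p)\rceil$;
- one iteration with threshold $-(1-\Delta/2)$ and sample sizes $\lceil p^{-1}\log(1/p)\rceil$.

With probability tending to one, the noise changes no decision in a round, and the last trial value is $1$. A round then keeps the value $0$ and sends $\Delta$ to $1$. It sends $1$ to $0$ with limiting probability $(1-e^{-4})/4$. A fixed number of rounds therefore gives $\text{Prob}\{q_n=0\}>3/4$ with $O(p^{-1}\log(1/p))$ measurements. By (4), nonnegative thresholds need at least $cp^{-2}/\log^3(1/p)$.

## Universal Number Sequences

Let $R_j$ be the largest power of two that divides $j$, so that $R_j=1,2,1,4,1,2,1,8,\dots$. Define the *ruler sequences* by

$$\varepsilon_j=R_j^{-1/2},\qquad\lambda_{Bj}=\lambda_{Tj}=\lceil8R_j\log(j+1)\rceil.\tag{5}$$

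Since $\sum_{j\le n}R_j\le n(1+\log_2n)$, they satisfy

$$M_n\le Cn\log^2(n+1).\tag{6}$$

*Theorem 2:* Let (C2) hold and let $\alpha_j\ge\alpha>0$. Suppose that a measurement at any $w$ satisfies $Ee^{t(\zeta-Q(w))}\le e^{t^2/2}$ for all real $t$. Then, whatever rule is used in step 2, the ruler sequences give

$$\text{Prob}\{q_n>y\}\le e^{1-\alpha nI(y)/8}+4/n\qquad\text{for all }y\text{ and }n\ge1,\tag{7}$$

and $\max(q_n,q_{\min})\to q_{\min}$ with probability one.

*Remark 2.1:* The noise condition holds for unit Gaussian errors and for measurements in $[0,1]$. The thresholds (5) do not tend to zero, so neither theorem of [1] covers them.

The same function $I$ appears in (4) and (7). This makes it possible to compare the ruler sequences with all others on each functional separately, with no loss in the level reached.

*Theorem 3:* Let (C1) and (C2) hold and let $0<\delta\le1$. Let $q'$ be the value of the basepoint, under any number sequences, at a fixed iteration by which at most $m\ge2$ measurements have been made. Then the ruler sequences give

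$$\text{Prob}\{q_n\le x\}\ge\text{Prob}\{q'\le x\}-\delta\qquad\text{for all }x\tag{8}$$

whenever $n\ge C_\delta m\log^3m$, where $C_\delta$ depends only on $\delta$. The first such $n$ costs $O(m\log^5m)$ measurements.

## The Price of Universality for Power Laws

Consider $P_\beta(q)=q^\beta$ on $[0,1]$, where $\beta>0$. This distribution arises from $Q(w)=\|w\|^\gamma$ under uniform sampling of the unit ball in $d$ dimensions, with $\beta=d/\gamma$. Write

$$\mathcal E_\beta(n)=(Eq_n^2)^{1/2},\qquad x_\beta(m)=\left(\frac{\log^2m}{m}\right)^{1/(\beta+2)}.$$

*Theorem 4:* Let (C1) hold and let $P=P_\beta$. Constants may depend on $\beta$.

a) All number sequences satisfy $\mathcal E_\beta(n)\ge cM_n^{-1/(\beta+2)}$. This order is attained by $\varepsilon_j=0$ and $\lambda_{Bj}=\lambda_{Tj}=\lceil j^{2/\beta}\rceil$.

b) The ruler sequences satisfy $\mathcal E_\beta(n)=O(x_\beta(M_n))$ for every $\beta$.

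c) For any number sequences that do not depend on $\beta$,

$$\limsup_{n\to\infty}\frac{\mathcal E_\beta(n)}{x_\beta(M_n)}>0\qquad\text{for Lebesgue almost every }\beta.\tag{9}$$

d) For fixed number sequences with $\lambda_j$ nondecreasing, the bound $\mathcal E_\beta(n)\le M_n^{-1/(\beta+2)+o(1)}$ holds for at most one $\beta$.

*Remark 4.1:* The two logarithms have different causes. The budget must be shared among about $\log m$ precisions, as in [9]. In addition, the many coarse comparisons needed for a large $\beta$ must not dislodge the accurate basepoint found when $\beta$ is small. This forces thresholds of order $\sqrt{\log m}$ standard deviations, which cost the second logarithm.

## The Accumulated Average Performance

The proof of Theorem 1 charges only for the trial measurements, $T=\sum_{j\le n}\lambda_{Tj}$. This limits the rate at which the accumulated average performance of [1] can converge.

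Let (C1) hold and let $P=P_\beta$. Inequalities (A6) and (A8) of the Appendix, with $z=T^{-1/(\beta+2)}$, give $h_j(0)\le CT^{\beta/(\beta+2)}$ for $j\le n$. Hence $Eq_j\ge cT^{-1/(\beta+2)}$. Since $EU>0$, all number sequences satisfy

$$\frac1{M_n}\sum_{j\le n}\big(\lambda_{Bj}Eq_{j-1}+\lambda_{Tj}EU\big)\ge c\left(T^{-1/(\beta+2)}+\frac T{M_n}\right)\ge cM_n^{-1/(\beta+3)}.\tag{10}$$

## Conclusion

Under (C1) and (C2), the goal function $I$ determines the cost of statistical search up to logarithmic factors, in the sense of (4) and (7). One choice of number sequences is then nearly optimal for every functional. The following points remain open.

1) The best exponent of the logarithm in (4) lies between 1 and 3. Neither it nor the best exponent in Theorem 3 is determined here.

2) Theorem 4c) concerns the mean square error. The price of universality for quantiles of the error may be different.

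3) The lower bounds do not cover pooled measurements or sample sizes chosen from the data. The exact power of negative thresholds is also unknown.

## Appendix

Two lemmas are needed. In both, $a(d)=\Phi((d-\varepsilon)/\sigma)$ with $\sigma>0$ and $\varepsilon\ge0$, and $r(u)=\int a(u-v)\,dP(v)$. Fix $0<\eta\le1$. For a shift $z>0$, put

$$b(d)=\big(a(d)-(1+\eta)a(d-z)\big)_+.$$

Constants in the lemmas depend only on $\eta$ unless otherwise stated.

*Lemma 1:* On $d\ge0$, the function $-\log a(-d)$ is concave in $d^2$. Moreover, for all real $d$,

$$b(d)\le C\exp\left(-c\frac{\sigma^2}{z^2}-c\frac{|d-\varepsilon|}z\right).\tag{A1}$$

*Proof:* With $x=(d+\varepsilon)/\sigma$, the derivative with respect to $d^2$ is

$$\frac{1+\varepsilon/d}{2\sigma^2}\cdot\frac{\Phi'(x)}{x\Phi(-x)}.$$

The first factor is nonincreasing in $d$ because $\varepsilon\ge0$. So is the second, because its reciprocal is $\int_0^\infty e^{-s-s^2/(2x^2)}ds$.

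The $N(0,\sigma^2)$ density at $x$ exceeds $1+\eta$ times its value at $x-z$ only if $x<z/2-\sigma^2\log(1+\eta)/z$. Hence

$$b(d)\le\Phi\left(\frac z{2\sigma}-\frac\sigma z\log(1+\eta)\right)\le Ce^{-c\sigma^2/z^2}.$$

Also $b(d)\le a(d)-a(d-z)\le e^{-t^2/(2\sigma^2)}$, where $t=(|d-\varepsilon|-z)_+$. Take the geometric mean of the two bounds and use $\sigma^2/z^2+t^2/\sigma^2\ge2t/z$. ∎

The next lemma finds a level $z$, not far above $y$, at which the excess rate of replacement over the level $0$ is controlled. The same $z$ serves for all sample sizes and thresholds.

*Lemma 2:* Let $y>0$ and $P(y)>0$. There is a $z$ with

$$y\le z\le Cy\log^{3/2}(e/P(y))\tag{A2}$$

such that, for all $\sigma>0$ and $\varepsilon\ge0$,

$$\frac{r(z)-r(0)}{P(z)}\le2\eta\frac{r(0)}{P(y)}+C\sup_{v\in\operatorname{supp}P}b(z-v).\tag{A3}$$

If $P=P_\beta$ and $y\le1$, one may take $z=y$, with $C$ depending also on $\beta$.

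*Proof:* For $v\ge y$ put $\phi(v)=\log(1+\eta P(v)/P(y))$. Then

$$\phi_0:=\log(1+\eta)\le\phi(v)\le\log(e/P(y)).$$

Put $N=2r(0)/P(y)$ and $\psi(d)=\log(N/a(-d))$. By Lemma 1, $\psi$ is concave in $d^2$. Since $r(0)\ge P(d)a(-d)$, we have $\psi(d)\ge\phi(d)$ for $d\ge y$.

Call a pair $(z,\theta)$ *admissible* if $z\ge y$, $0<\theta\le\phi_0/y$, $\theta z\le\phi(z)$, and

$$\psi(d)\ge\theta d\qquad\text{for all }d\in[y,z]\text{ and all }\sigma,\varepsilon.$$

The pair $(y,\phi_0/y)$ is admissible. Given an admissible pair and $v>z$, write

$$k=\frac vz,\qquad s=\phi(v)-\phi(z),\qquad\chi=\begin{cases}\theta(v-z),&k<2,\\[2pt]\phi(z)\dfrac{k^2-1}{2k-1},&k\ge2.\end{cases}$$

Fix a constant $s_0\ge200/\eta^2$. Call $v$ *steep* if $s\ge s_0$ and $\chi<s+2\log s$. Steepness does not depend on $\sigma$ or $\varepsilon$.

*Step 1: If no $v$ is steep, then (A3) holds.* Let $H=e^{\phi(z)}=1+\eta P(z)/P(y)$. Then

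$$r(z)-r(0)\le\eta r(0)\frac{P(z)}{P(y)}+\int\big(a(z-v)-Ha(-v)\big)_+dP(v).\tag{A4}$$

Put $t(v)=\eta P(v)/(2P(z))$. The set where $t(v)\le e^{s_0}$ contains every $v\le z$ and has mass at most $2e^{s_0}P(z)/\eta$. On it the integrand is at most $b(z-v)$. This accounts for the last term of (A3).

Now take $v$ outside this set at which the integrand is positive. Then $e^s\ge t(v)>e^{s_0}$, so $\chi\ge s+2\log s$. We claim that $\psi(v-z)\ge\chi$.

If $k<2$, then $\theta(v-z)>\phi_0$. Thus $y<v-z<z$, and the claim follows from admissibility. If $k\ge2$, positivity of the integrand means that $\psi(v)-\psi(v-z)>\phi(z)$. Concavity in $d^2$ then gives

$$\psi(v-z)\ge\psi(z)+\phi(z)\frac{(k-1)^2-1}{2k-1}\ge\chi.$$

It follows that $a(z-v)\le Ne^{-s}s^{-2}\le N\,\Gamma(t(v))$, where $\Gamma(t)=1/(\bar t\log^2\bar t)$ and $\bar t=\max(t,e^{s_0})$. The function $\Gamma$ is nonincreasing, and $P(U)$ is stochastically at least as large as a uniform variable on $[0,1]$. These $v$ therefore contribute to (A4) at most

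$$N\frac{2P(z)}\eta\int_0^\infty\Gamma(t)\,dt\le\frac{8r(0)P(z)}{\eta s_0P(y)}\le\eta r(0)\frac{P(z)}{P(y)}.$$

This proves (A3).

For $P_\beta$ and $z=y$ we have $k\ge e^{s/\beta}$, and $\chi\ge\phi_0k/2$ when $k\ge2$. So no $v$ is steep if $s_0$ is large enough in terms of $\beta$ and $\eta$. This proves the last assertion of the lemma.

*Step 2: A steep $v$ yields a new admissible pair.* Put $G=\phi(v)/\phi(z)$ and $\tau=2s^{-1}\log s$, so that $\tau<1/15$. Steepness says that $G-1>\chi/((1+\tau)\phi(z))$. By concavity, for $1\le\kappa\le k$,

$$\psi(\kappa z)\ge\phi(z)\ell(\kappa),\qquad\ell(\kappa):=1+(G-1)\frac{\kappa^2-1}{k^2-1}.$$

Also $\phi(v)=\phi(z)\ell(k)$. Hence $(v,\theta')$ is admissible if $0<\theta'\le\theta$ and $\phi(z)\ell(\kappa)\ge\theta'z\kappa$ on $[1,k]$.

*Case 1: $k<2$.* Put $\rho=\theta z/\phi(z)\le1$ and $\omega=\rho(\kappa-1)/(1+\tau)\le1$. Steepness gives $\ell(\kappa)\ge1+2\omega/3$ and $\sqrt G\ge\sqrt{1+\omega}\ge1+2\omega/5$. Therefore

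$$\sqrt G\,\ell(\kappa)\ge1+\tfrac{16}{15}\omega\ge1+\rho(\kappa-1)\ge\rho\kappa.$$

We may take $\theta'=\theta/\sqrt G$, and then $\theta'^2\phi(v)=\theta^2\phi(z)$.

*Case 2: $k\ge2$.* Steepness gives

$$(1+\tau)\ell(\kappa)\ge\frac{2k-2+\kappa^2}{2k-1}\ge\frac{2\kappa\sqrt{2k-2}}{2k-1},\qquad(1+\tau)G\ge\frac{k^2+2k-2}{2k-1}.$$

Since

$$8(k-1)(k^2+2k-2)-(2k-1)^3=20k^2-38k+17>0,$$

we obtain $(1+\tau)^3G\,\ell(\kappa)^2\ge\kappa^2$. We may take $\theta'=\theta/\sqrt{(1+\tau)^3G}$, and then $\theta'^2\phi(v)=(1+\tau)^{-3}\theta^2\phi(z)$. In this case also $s\ge\phi(z)/2$.

*Step 3: Iteration.* Start from $(y,\phi_0/y)$ and repeat Step 2 as long as there is a steep point. Each repetition raises the bounded function $\phi$ by at least $s_0$, so the process stops.

At the $i$th occurrence of Case 2 we have $s\ge\frac12\phi_0(3/2)^{i-1}$. Since $\tau\le2s^{-1/2}$, the sum of $\tau$ over these occurrences is at most $C$. The final pair thus satisfies $\theta^2\phi(z)\ge c/y^2$. Hence

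$$z\le\phi(z)/\theta\le Cy\,\phi(z)^{3/2},$$

which gives (A2). Step 1 gives (A3). ∎

### Proof of Theorem 1

Fix $u<y$ and translate the $q$-axis so that $u=0$. Take $z$ from Lemma 2 and put

$$D_j=\frac{h_j(0)}{1+\eta}-h_j(z)-\frac{2\eta}{P(y)}.$$

By (2),

$$D_j=(1-r_j(0))D_{j-1}+\left[(r_j(z)-r_j(0))h_{j-1}(z)-\frac{2\eta r_j(0)}{P(y)}\right]+\left[\frac{f_j(0)}{1+\eta}-f_j(z)\right].$$

Use $h_{j-1}(z)\le1/P(z)$ and (A3) in the first bracket, and the definition of $b$ in the second. This gives

$$D_j\le(1-r_j(0))D_{j-1}+B_j,\qquad B_j:=C\sup_{v\in\operatorname{supp}P}b_j(z-v)+E\,b_j(q_{j-1}).\tag{A5}$$

By (A1),

$$B_j\le Ce^{-c\sigma_j^2/z^2}\le C\min(1,\lambda_{Tj}z^2).\tag{A6}$$

Since $D_0\le0$, induction gives

$$D_n\le\sum_{j\le n}B_j.\tag{A7}$$

Take $\eta=\delta/5$, so that $(1+\eta)(1+2\eta)\le1+\delta$. Use $h_n(z)\le1/P(y)$ and (A2), and undo the translation:

$$h_n(u)\le\frac{1+\delta}{P(y)}+C_\delta M_n(y-u)^2\log^3\frac e{P(y)}.$$

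By (3) this also holds at $u=y$. Integration with respect to $dP(u)$ over $u\le x$ gives (4). ∎

### Proof of Theorem 2

Let $U_j=Q(w_j^*)$. The comparison error $\zeta_j^*-\zeta_j-(U_j-q_{j-1})$ has absolute value at least $\varepsilon_j$ with probability at most

$$2e^{-\lambda_{Tj}\varepsilon_j^2/4}\le2(j+1)^{-2}.$$

When it is smaller, $q_j\le\min(q_{j-1},U_j+2\varepsilon_j)$. Thus, outside an event of probability at most $4/n$, we have $q_n\le U_j+2\varepsilon_j$ for all $j\in(n/2,n]$. Given the past, $U_j\le y-2\varepsilon_j$ has probability at least $\alpha P(y-2\varepsilon_j)$. Hence

$$\text{Prob}\{q_n>y\}\le\frac4n+\exp\Big(-\alpha\sum_{n/2<j\le n}P(y-2\varepsilon_j)\Big).$$

We may assume $y\le1$. Put $V=(y-U)_+\le1$. The sum is the expected number of $j\in(n/2,n]$ with $R_jV^2\ge4$. For $V>0$ these $j$ are the multiples of a power of two that is smaller than $8/V^2$. There are at least $nV^2/16-1$ of them. So the sum is at least $nI(y)/8-1$, which proves (7).

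By the Borel–Cantelli lemma, $q_j$ is eventually nonincreasing with probability one. Since $I(y)>0$ for $y>q_{\min}$, (7) shows that its limit is at most $q_{\min}$. ∎

### Proof of Theorem 3

Put $\iota=\gamma/(m\log^3m)$, where $\gamma>0$ is small. If $I(1)\ge\iota$, choose $y\le1$ with $I(y)=\iota$; then $P(y)\ge2\iota$ by (1) and (C2). Otherwise take $y=1$, so that $P(y)=1$.

In both cases the last term of (4), with $m$ measurements, is at most $\delta$, provided that $\gamma$ is small enough in terms of $\delta$ alone. Also, the ruler sequences give $\text{Prob}\{q_n\le y\}\ge1-\delta$ for $n\ge C_\delta m\log^3m$. This follows from (7) in the first case and is trivial in the second. It proves (8) for $x\ge y$.

For $x<y$, (3) and (4) give

$$\text{Prob}\{q_n\le x\}\ge(1-\delta)\frac{P(x)}{P(y)}\ge\text{Prob}\{q'\le x\}-3\delta.$$

Replace $\delta$ by $\delta/3$. The count of measurements follows from (6). ∎

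### Proof of Theorem 4

Use (A5)–(A7) with $\eta=1$ and $y=z\in(0,1]$, as Lemma 2 permits. Then $D_j\ge\frac12h_j(0)-3z^{-\beta}$, and so

$$h_n(0)\le6z^{-\beta}+2\sum_{j\le n}B_j.\tag{A8}$$

Also $\text{Prob}\{q_n\le t\}\le h_n(0)t^\beta$. Chebyshev's inequality with $t=\sqrt2\,\mathcal E_\beta(n)$ gives

$$h_n(0)\ge c\,\mathcal E_\beta(n)^{-\beta}.\tag{A9}$$

**Part a).** The lower bound follows from (A6), (A8), and (A9) with $z=M_n^{-1/(\beta+2)}$.

For the upper bound, let $q_{j-1}=q$. Better trial points are accepted with probability at least $1/2$. They lower the conditional mean of $q_j^2$ by at least $q^{\beta+2}/(\beta+2)$. With $Z$ standard Gaussian, worse trial points raise it by at most

$$E\Big[\big((q+\sigma_j|Z|)^2-q^2\big)(q+\sigma_j|Z|)^\beta\Big]\le C\sigma_j(q+\sigma_j)^{\beta+1}.$$

Here $\sigma_j\le\sqrt2\,j^{-1/\beta}$. Fix $A>2/\beta$. Two applications of Young's inequality bound the net change by

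$$-cq^{\beta+2}+C\sigma_j^{\beta+2}\le-Aq^2/j+Cj^{-1-2/\beta}.$$

Thus $Eq_j^2\le(1-A/j)Eq_{j-1}^2+Cj^{-1-2/\beta}$. Iterating over $j>A$ gives $Eq_n^2=O(n^{-2/\beta})$. Finally, $M_n=O(n^{(\beta+2)/\beta})$.

**Part b).** Here $I(y)=y^{\beta+2}/((\beta+1)(\beta+2))$ on $[0,1]$. Integrating (7) against $2y\,dy$ gives $Eq_n^2=O(n^{-2/(\beta+2)})$. By (6), $n\ge cM_n/\log^2M_n$.

**Part c).** Let $\mathcal B$ be the set of $\beta$ for which $\mathcal E_\beta(n)=o(x_\beta(M_n))$. It is a Borel set, since $\mathcal E_\beta(n)$ is continuous in $\beta$. Suppose that it has positive measure. Choose $\beta_0\in\mathcal B$ and $\beta_0<\beta_1<\beta_2$ such that $\mathcal B\cap[\beta_1,\beta_2]$ has positive measure. Write $m=M_n$ and $L=\log m$, with $n$ large. Constants may now depend on the sequences, but not on $n$ or $j$.

*Step 1: Success at $\beta_0$ forces large thresholds.* Take $P=P_{\beta_0}$. Consider the block of indices $j$ with $2^i\le M_{j-1}<2^{i+1}$. If it is not empty, let $j'$ be its last index, and put $z=x_{\beta_0}(2^i)$.

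For large $i$, (A9) and $\beta_0\in\mathcal B$ give $D_{j-1}\ge z^{-\beta_0}$ throughout the block. Sum (A5) over the block. Bound the initial value of $D$ by (A7), and use $D_{j'}\ge-3z^{-\beta_0}$. By (A6),

$$z^{-\beta_0}\sum_{\text{block}}r_j(0)\le3z^{-\beta_0}+\sum_{j\le j'}B_j\le3z^{-\beta_0}+C2^iz^2+C.$$

The sum of $r_j(0)$ over the block is therefore $O(i^2)$. Hence $\sum_{j\le n}r_j(0)\le CL^3$.

For $0<d\le1$ we have $r_j(0)\ge d^{\beta_0}a_j(-d)$. Also $a_j(0)\le2a_j(-d)+C\lambda_jd^2$, by (A1) with shift $d$. Taking $d=m^{-1/(\beta_0+2)}$ gives

$$\sum_{j\le n}\Phi(-\varepsilon_j/\sigma_j)\le CL^3m^{\beta_0/(\beta_0+2)}.\tag{A10}$$

This is a statement about the number sequences alone.

Define $\xi>0$ by $2\xi=\beta_1/(\beta_1+2)-\beta_0/(\beta_0+2)$. Call $j\le n$ *exceptional* if $\Phi(-\varepsilon_j/\sigma_j)>m^{-\xi}$ or $M_j>2M_{j-1}$, where $M_0=0$. The second condition holds for $O(L)$ indices. By (A10), the number of exceptional indices is $o(x_\beta(m)^{-\beta})$ for every $\beta\ge\beta_1$. All other indices satisfy

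$$\varepsilon_j^2\ge\xi L\sigma_j^2\ge\xi L/\lambda_j.\tag{A11}$$

*Step 2: Success at $\beta$ needs many comparisons of the right precision.* Fix $\beta\in\mathcal B\cap[\beta_1,\beta_2]$. Take $P=P_\beta$ and $z=x_\beta(m)$. By (A8) and (A9), $z^\beta\sum_{j\le n}B_j\to\infty$. Since $B_j\le C$, this remains true when the exceptional indices are omitted.

Put $\nu=2/(\beta_1+2)<1$ and $z_j=z(m/M_j)^{\nu/2}\ge z$. If $j$ is not exceptional, then

$$\mathcal E_\beta(j-1)\le Cx_\beta(M_{j-1})\le Cz_j.$$

Since $h_{j-1}$ is nonincreasing, $h_{j-1}(q)\int_0^qv^2dP(v)\le Eq_{j-1}^2$. The Lebesgue density of $q_{j-1}$ at $q$ is therefore at most $Cz_j^2/q^3$. Apply (A1) to both terms of $B_j$, splitting the expectation at $q_{j-1}=\varepsilon_j/2$:

$$B_j\le Ce^{-c\varepsilon_j/z}+Czz_j^2/\varepsilon_j^3\le C(z_j/\varepsilon_j)^3.$$

Put $t_j=\lambda_jz_j^2/L$. By (A6) and (A11), $B_j\le C\min(1,t_j^{3/2})$ for these $j$. Consequently

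$$S_n(\beta):=z^\beta\sum_{j\le n}\min(1,t_j^{3/2})\to\infty.\tag{A12}$$

*Step 3: The budget cannot serve all these $\beta$.* The formula for $S_n$ makes sense on all of $[\beta_1,\beta_2]$. Since $z^{\beta+2}=L^2/m$,

$$S_n(\beta)=L\sum_{j\le n}\frac{\lambda_j}m\left(\frac{M_j}m\right)^{-\nu}\min(t_j^{-1},t_j^{1/2}).$$

Only $t_j$ depends on $\beta$ in this expression, and

$$\frac{\partial\log t_j}{\partial\beta}=\frac{2\log(m/L^2)}{(\beta+2)^2}\ge cL.$$

As $\int_0^\infty\min(t^{-1},t^{1/2})\,dt/t=3$, we obtain

$$\int_{\beta_1}^{\beta_2}S_n(\beta)\,d\beta\le C\sum_{j\le n}\frac{\lambda_j}m\left(\frac{M_j}m\right)^{-\nu}\le C\int_0^1s^{-\nu}ds,$$

where $C$ depends only on $\beta_2$. The right side is finite and independent of $n$. By Fatou's lemma, (A12) cannot hold on a set of positive measure. This proves (9).

**Part d).** Suppose that the bound holds for $\beta$ and for some $\beta'>\beta$. For $P_\beta$ take $z=1/(\sqrt{\lambda_n}\log M_n)$. Since $\sigma_j^2\ge1/\lambda_n$ for $j\le n$, (A6) gives $\sum_{j\le n}B_j\to0$. Then (A8) and (A9) imply $\lambda_n\ge M_n^{2/(\beta+2)-o(1)}$. Hence

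$$n\le\sum_{j\le n}\lambda_jM_j^{-2/(\beta+2)+o(1)}\le M_n^{\beta/(\beta+2)+o(1)}.$$

For $P_{\beta'}$, however, (2) and (A9) give $n+1\ge h_n(0)\ge M_n^{\beta'/(\beta'+2)-o(1)}$. The two bounds are incompatible. ∎
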